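\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\wto}{\overset{w^{\ast}}{\rightarrow}}

\begin{document}

\begin{center}
\textbf{DIRECTIONAL PARETO MINIMA: A SHORT PROOF OF THE NECESSARY OPTIMALITY CONDITIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small \textbf{Abstract:} We give a short proof, under the original
hypotheses, of the coderivative condition of Chelmu\c{s}, Durea and Florea for
constrained directional Pareto minima of set-valued maps between Asplund
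spaces. The proof minimizes the distance to one convex cone over a product of
sets. This yields all the multipliers at once, already separated and bounded,
so that no calculus of normal cones to intersections is needed. A brief
independent argument covers the multiplier rules of the same authors for
smooth problems.}

\bigskip

\noindent{\small \textbf{Keywords:} directional Pareto minimum $\cdot$
coderivative $\cdot$ allied sets $\cdot$ distance function}

\bigskip

\noindent{\small \textbf{Mathematics Subject Classification (2020):} 49J53
$\cdot$ 90C29 $\cdot$ 90C46}

\section{Introduction and notation}

This paper is motivated by the work of Chelmu\c{s}, Durea and Florea
\cite{CDF} on Pareto minimality along a prescribed set of directions. That
work contains several optimality conditions. We regard as its main theorem the
one for a set-valued objective, a closed constraint set and an ordering cone
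with possibly empty interior, namely \cite[Theorem 3.20]{CDF}. Our aim is to
simplify its proof.

The proof in \cite{CDF} has three stages. The approximate extremal principle
gives normals to the intersection of the constraint set with the translated
cone of directions. The fuzzy intersection rule for allied sets (see
\cite{Penot}) splits each of these normals in two. A rescaling argument then
shows that the pieces are bounded, so that limits can be taken a second time.
One may instead start from the conditions for ordinary Pareto minima in
\cite{ZN05}, \cite{ZN06}, \cite{BM}, or from the streamlined treatment in
\cite[Section 3]{CKT}, with that intersection as the constraint set. This
route also needs both a separation theorem and an intersection rule, each
resting on its own variational argument. For penalization methods in the
directional setting, see \cite{Ch}.

Here we never form the intersection. The three possibly nonconvex sets of the
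problem are the factors of a product, while the order and the requirement that
the factors share a point are encoded together in one convex cone. The polar
of this cone is exactly the multiplier equation we want. Thus one variational
argument and one passage to the limit suffice, and the last two stages above
disappear. We quote neither an extremal principle nor any result of
\cite{CDF}.

The individual devices are known. Replacing an intersection by a product and a
diagonal is classical (see \cite{Pierra}). Applying Ekeland's principle and
Fabian's sum rule to a positive distance is the standard way to prove the
Kruger--Mordukhovich extremal principle; see \cite[Chapter 2]{Mor}, and
\cite{CK} for a recent version in product spaces. The shift along an element
of the ordering cone, and the use of normal compactness together with the
Lipschitz-like property, are taken from \cite{CDF} and appear earlier in
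\cite{ZN05}, \cite{BM}. Our contribution is the arrangement that reduces the
theorem to a single such argument.

The second section recalls the notions of minimality. The third section
proves the main theorem and then, independently, the two multiplier rules of
\cite{CDF} for smooth data. A few conclusions end the paper.

\bigskip

All spaces are real normed spaces, and products carry the sum norm. We write
$B(x,r)$ and $D(x,r)$ for open and closed balls, $D_X$ and $S_X$ for the closed
unit ball and the unit sphere of $X$, and $d(x,A)$ for the distance from $x$ to
$A$. The negative polar of $A$ is
$A^-:=\{x^*\in X^*\mid x^*(a)\leq0,\ \forall a\in A\}$, and $A^+:=-A^-$. The
graph of $F:X\rightrightarrows Y$ is $\Gr F$, and $\partial$ is the
subdifferential of convex analysis. An unmarked arrow means norm convergence.

\section{The concepts involved}

Let $K\subset Y$ be a convex cone, different from $\{0\}$ and $Y$ and not
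necessarily pointed. Let $L\subset S_X$ be nonempty and closed. Then
$\cone L:=[0,\infty)L$ is closed, since a nonzero $u$ belongs to it exactly when
$u/\|u\|\in L$. Consider $F:X\rightrightarrows Y$ and $A\subset X$.

\begin{df}[\cite{CDF}]
A pair $(\ox,\oy)\in\Gr F$ with $\ox\in A$ is a local directional Pareto minimum
point for $F$ on $A$ with respect to $L$ if, for some neighborhood $U$ of $\ox$,
\begin{equation}
\big[\,x\in U\cap A\cap(\ox+\cone L),\ y\in F(x),\ y-\oy\in-K\,\big]
\ \Rightarrow\ y-\oy\in K. \label{min}
\end{equation}
When $\inte K\neq\emptyset$, the weak notion requires only that
$y-\oy\notin-\inte K$ for all $y\in F(U\cap A\cap(\ox+\cone L))$.
\end{df}

For $L=S_X$ these are the usual local Pareto and weak Pareto minima.

\section{Optimality conditions for directional minima}

\subsection{Conditions using normal cones}

In this subsection $X$ and $Y$ are Asplund spaces. Finite products of Asplund
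spaces are Asplund, and bounded sequences in their duals have weak$^*$
convergent subsequences. For these facts and the following constructions, see
\cite{Mor}.

The Fr\'echet normal cone $\hN(S,x)$ to $S$ at $x\in S$ consists of all $x^*$
such that $x^*(u-x)\leq o(\|u-x\|)$ as $u\rightarrow x$ in $S$. Let $S$ be closed
around $\ox\in S$. The limiting normal cone $N(S,\ox)$ consists of the weak$^*$
limits of sequences $x_n^*\in\hN(S,x_n)$ with $x_n\rightarrow\ox$ in $S$. The
limiting coderivative of $F$ is given by
\[
D^*F(\ox,\oy)(y^*):=\{x^*\mid(x^*,-y^*)\in N(\Gr F,(\ox,\oy))\}.
\]

The theorem has three hypotheses, each of which forces certain functionals to
be small in norm. First, $F$ is \emph{Lipschitz-like} around $(\ox,\oy)$ if there
are $\ell>0$ and open neighborhoods $U_0$ of $\ox$ and $V_0$ of $\oy$ with
$F(x)\cap V_0\subset F(x')+\ell\|x-x'\|D_Y$ for all $x,x'\in U_0$. In this case
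\begin{equation}
\|x^*\|\leq\ell\|y^*\|\quad\text{if }(x,y)\in U_0\times V_0\text{ and }
(x^*,-y^*)\in\hN(\Gr F,(x,y)). \label{lip}
\end{equation}
To check this well-known estimate, take $h\in S_X$ and, for small $t>0$, a point
$y_t\in F(x+th)$ with $\|y_t-y\|\leq\ell t$. Then
$tx^*(h)\leq y^*(y_t-y)+o(t)\leq\ell t\|y^*\|+o(t)$.

Second, $K$ is \emph{sequentially normally compact} (SNC) at $0$ if it is closed
and
\begin{equation}
\big[\,k_n^*\in K^+,\ k_n^*\wto0\,\big]\ \Rightarrow\ k_n^*\rightarrow0. \label{snc}
\end{equation}
Closedness is not an additional assumption: in \cite{CDF} the property is
defined for locally closed sets, and a cone closed around $0$ is closed.

Third, closed sets $C_1,C_2$ are \emph{allied} at $\ox\in C_1\cap C_2$ if, for
all $a_n\rightarrow\ox$ in $C_1$, $b_n\rightarrow\ox$ in $C_2$,
$a_n^*\in\hN(C_1,a_n)$ and $b_n^*\in\hN(C_2,b_n)$,
\begin{equation}
a_n^*+b_n^*\rightarrow0\ \Rightarrow\ \big[\,a_n^*\rightarrow0,\ b_n^*\rightarrow0\,\big].
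\label{all}
\end{equation}

Besides the sum rule for continuous convex functions, we use two textbook
results, once each. In both, $\Omega$ is a closed subset of an Asplund space $W$.

\medskip

\noindent\emph{Ekeland's principle} (\cite{Ek}, \cite[Theorem 2.26]{Mor}). If
$\varphi:\Omega\rightarrow[0,\infty)$ is continuous, $\varepsilon>0$ and
$\varphi(w_0)\leq\varepsilon^2$, then some $v\in\Omega\cap D(w_0,\varepsilon)$
minimizes $\varphi+\varepsilon\|\cdot-v\|$ on $\Omega$.

\medskip

\noindent\emph{Fuzzy sum rule} (\cite{Fab}, \cite[Theorem 2.33]{Mor}). If $v$
minimizes on $\Omega$ a convex Lipschitz function $h:W\rightarrow\mathbb{R}$,
then for every $\delta>0$ there are $v'\in B(v,\delta)$ and
$w\in\Omega\cap B(v,\delta)$ with
$0\in\partial h(v')+\hN(\Omega,w)+\delta D_{W^*}$.

\medskip

We can now prove \cite[Theorem 3.20]{CDF}.

\begin{thm}
\label{main}Let $X,Y$ be Asplund spaces and let $A\subset X$, $L\subset S_X$ be
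nonempty and closed. Let $(\ox,\oy)$ be a local directional Pareto minimum point
for $F:X\rightrightarrows Y$ on $A$ with respect to $L$, with $\Gr F$ closed
around $(\ox,\oy)$. Assume that:

(i) $F$ is Lipschitz-like around $(\ox,\oy)$;

(ii) $K\setminus-K\neq\emptyset$ and $K$ is (SNC) at $0$;

(iii) $A$ and $\ox+\cone L$ are allied at $\ox$.

\noindent Then, for some $y^*\in K^+\setminus\{0\}$,
\begin{equation}
0\in D^*F(\ox,\oy)(y^*)+N(A,\ox)+N(\cone L,0). \label{concl}
\end{equation}
\end{thm}

\noindent\textbf{Proof.} After a translation, $(\ox,\oy)=(0,0)$. Fix a unit
vector $c\in K\setminus-K$. In $W:=X\times Y\times X\times X$ put $e:=(0,c,0,0)$
and
\[
S:=\Gr F\times A\times\cone L,\qquad
\Delta:=\{(x,-k,x,x)\mid x\in X,\ k\in K\}.
\]
Then $\Delta$ is a closed convex cone, and
\begin{equation}
\Delta^-=\{(x^*,k^*,a^*,b^*)\mid x^*+a^*+b^*=0,\ k^*\in K^+\}. \label{polar}
\end{equation}
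Choose $r>0$ such that $S_r:=S\cap rD_W$ is closed and (\ref{min}) holds with
$U=rD_X$.

\medskip

\emph{Step 1: $w+te\notin\Delta$ for all $w\in S_r$ and $t>0$.} Otherwise
$w=(x,y,x,x)$, where $x\in U\cap A\cap\cone L$, $y\in F(x)$ and $y=-k-tc$ for some
$k\in K$. Since $y\in-K$, (\ref{min}) gives $y\in K$. Hence $-tc=y+k\in K$,
contrary to the choice of $c$.

\medskip

\emph{Step 2: for every $\varepsilon\in(0,r/2)$ there are
$w\in S\cap B(0,2\varepsilon)$, $w^*\in\hN(S,w)$ and $p^*\in\Delta^-$ such that
$\|p^*\|=1$ and $\|w^*+p^*\|\leq2\varepsilon$.} The function
\[
\varphi:=d(\,\cdot+\varepsilon^2e,\Delta)
\]
is convex and $1$-Lipschitz, satisfies $\varphi(0)\leq\varepsilon^2$, and is
positive on $S_r$ by Step 1. By Ekeland's principle, some $v\in S_r$ with
$\|v\|\leq\varepsilon$ minimizes $h:=\varphi+\varepsilon\|\cdot-v\|$ on $S_r$.
Apply the fuzzy sum rule with $\delta:=\min\{\varepsilon,\varphi(v)\}$. Since
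$\partial h(\cdot)\subset\partial\varphi(\cdot)+\varepsilon D_{W^*}$, we get $v'$
with $\varphi(v')>0$, $w\in S$ with $\|w\|<2\varepsilon<r$, and
\[
p^*\in\partial\varphi(v'),\qquad w^*\in\hN(S_r,w)=\hN(S,w),\qquad
\|w^*+p^*\|\leq2\varepsilon.
\]
Clearly $\|p^*\|\leq1$. With $z:=v'+\varepsilon^2e$, the subgradient inequality
gives
\[
0<d(z,\Delta)\leq p^*(z-q)\leq\|p^*\|\,\|z-q\|\quad\text{for all }q\in\Delta.
\]
So $p^*$ is bounded above on the cone $\Delta$, that is, $p^*\in\Delta^-$. Taking
the infimum over $q$ gives $\|p^*\|\geq1$.

\medskip

\emph{Step 3: passage to the limit.} Apply Step 2 with
$\varepsilon=\varepsilon_n\rightarrow0$. We obtain points
$(x_n,y_n,a_n,b_n)\rightarrow0$ in $S$ and Fr\'echet normals
$w_n^*=(x_n^*,-y_n^*,a_n^*,b_n^*)$ at these points, with $\|w_n^*\|\rightarrow1$.
Varying one factor of $S$ at a time shows that
\[
(x_n^*,-y_n^*)\in\hN(\Gr F,(x_n,y_n)),\quad a_n^*\in\hN(A,a_n),\quad
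b_n^*\in\hN(\cone L,b_n).
\]
By (\ref{polar}), there are $k_n^*\in K^+$ such that
\begin{equation}
x_n^*+a_n^*+b_n^*\rightarrow0,\qquad y_n^*-k_n^*\rightarrow0. \label{appr}
\end{equation}
Along a subsequence, $(w_n^*)$ has a weak$^*$ limit $(x^*,-y^*,a^*,b^*)$. By
(\ref{appr}), $y^*\in K^+$ and $x^*+a^*+b^*=0$, so (\ref{concl}) holds by the
definition of limiting normals.

Suppose that $y^*=0$. Then $k_n^*\wto0$, so $y_n^*\rightarrow0$ by (\ref{snc}) and
(\ref{appr}). Hence $x_n^*\rightarrow0$ by (\ref{lip}), and then
$a_n^*,b_n^*\rightarrow0$ by (\ref{appr}) and (\ref{all}). This contradicts
$\|w_n^*\|\rightarrow1$.\hfill$\square$

\begin{rmk}
\upshape The two quoted results also underlie the extremal principle used in
\cite{CDF}. Here they only compensate for the lack of compactness and of a
smooth norm, and in finite dimensions neither is needed. Indeed, give $W$ a
Euclidean norm with $\|e\|=1$ and let $w$ minimize $\varphi+\|\cdot\|^2$ on the
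compact set $S_r$. Then $\|w\|\leq\varepsilon$, and $\varphi$ is differentiable
at $w$ because $\varphi(w)>0$. Step 2 holds with $p^*:=\nabla\varphi(w)$ and
$w^*:=-p^*-2w$.
\end{rmk}

\begin{rmk}
\upshape Minimality enters only in Step 1. If $\inte K\neq\emptyset$, take
$c\in\inte K$ and use $\cl K$ in the definition of $\Delta$. Since
$tc+\cl K\subset\inte K$, Step 1 then holds for weak minima, and (\ref{snc}) is
automatic. So the theorem holds for weak minima without (ii).

A directional Pareto minimum of $F$ is in this case a weak one of
$\mathcal{E}_F:=F(\cdot)+K$. Suppose that $A=X$, that $\cone L$ is convex, and
that $\mathcal{E}_F$ has closed graph and is Lipschitz-like around $(\ox,\oy)$.
As $N(\cone L,0)=L^-$, we obtain $y^*\in K^+\setminus\{0\}$ and
$x^*\in D^*\mathcal{E}_F(\ox,\oy)(y^*)\cap L^+$. They can be scaled so that
$y^*(u)=1$ for a given $u\in\inte K$. This is \cite[Theorem 3.18]{CDF}, which is
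proved there in finite dimensions by means of directional openness.
\end{rmk}

\subsection{Conditions for smooth problems}

The multiplier rules \cite[Theorems 3.9 and 3.13]{CDF} are derived from a
calculus of tangent cones. They too have a common short proof, by the classical
method of penalizing a constraint through an error bound (see \cite{Ioffe}).

Here $X,Y,Z$ are arbitrary normed spaces and $\inte K\neq\emptyset$. For
$c\in\inte K$, the Gerstewitz functional
$s(y):=\inf\{\lambda\mid\lambda c\in y+\cl K\}$ is finite, sublinear and
Lipschitz, and $\{s<0\}=-\inte K$ (see \cite[Theorem 2.3.1]{GRTZ}). We also use
the Mazur--Orlicz form of the Hahn--Banach theorem: a sublinear function that is
nonnegative on a nonempty convex set majorizes a linear functional that is
nonnegative on that set.

\begin{thm}
\label{smooth}Let $Q\subset Z$ be a convex cone, and let $f:X\rightarrow Y$ and
$g:X\rightarrow Z$ be Fr\'echet differentiable at $\ox\in A:=g^{-1}(-Q)$. Assume
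that $\cone L$ is convex, that $\ox$ is a local weak directional Pareto minimum
point for $f$ on $A$ with respect to $L$, and that for some $\alpha>0$ and all
$x\in\ox+\cone L$ near $\ox$,
\begin{equation}
d(x,A\cap(\ox+\cone L))\leq\alpha\,d(g(x),-Q). \label{eb}
\end{equation}
Then there are $y^*\in K^+\setminus\{0\}$ and $z^*\in Q^+$ with $z^*(g(\ox))=0$
and
\[
(y^*\circ\nabla f(\ox)+z^*\circ\nabla g(\ox))(u)\geq0\quad\text{for all }u\in\cone L.
\]
\end{thm}

\noindent\textbf{Proof.} Take $u\in\cone L$ and $p\in P:=Q+[0,\infty)g(\ox)$, and
put $z:=\nabla g(\ox)(u)+p$. For small $t>0$ we have $g(\ox)-tp\in-Q$, so
$d(g(\ox+tu),-Q)\leq t\|z\|+o(t)$. By (\ref{eb}) there are $u_t$ with
$\ox+tu_t\in A\cap(\ox+\cone L)$ and $\|u_t-u\|\leq\alpha\|z\|+o(1)$. Let $\beta$
be a Lipschitz constant of $s$ and $\kappa:=\alpha\beta\|\nabla f(\ox)\|$. By
minimality,
\[
0\leq t^{-1}s\big(f(\ox+tu_t)-f(\ox)\big)\leq s(\nabla f(\ox)(u))+\kappa\|z\|+o(1).
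\]
Hence the continuous sublinear function $(y,z)\mapsto s(y)+\kappa\|z\|$ is
nonnegative on the convex set
$\{(\nabla f(\ox)(u),\nabla g(\ox)(u)+p)\mid u\in\cone L,\ p\in P\}$. It
therefore majorizes some $(y^*,z^*)\in Y^*\times Z^*$ that is nonnegative on this
set. Since $y^*\leq s<0$ on $-\inte K$, we have $y^*\in K^+\setminus\{0\}$. Taking
$p=0$ gives the required inequality. Taking $u=0$ gives $z^*\in Q^+$ and
$z^*(g(\ox))\geq0$, with equality because $g(\ox)\in-Q$.\hfill$\square$

\begin{rmk}
\upshape The subregularity hypotheses of both rules in \cite{CDF} imply
(\ref{eb}). That of \cite[Theorem 3.9]{CDF} gives
$d(x,A\cap(x+\cone L))\leq\alpha d(g(x),-Q)$ near $\ox$, and by convexity
$x+\cone L\subset\ox+\cone L$ for $x\in\ox+\cone L$. That of
\cite[Theorem 3.13]{CDF} bounds the left side of (\ref{eb}) by
$\alpha\|g(x)-z\|$ for all $z\in-Q$ near $g(\ox)$, and for $x$ near $\ox$ the
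infimum of $\|g(x)-z\|$ over such $z$ is $d(g(x),-Q)$. So Theorem \ref{smooth}
provides the multipliers of both results, always with $y^*\neq0$. It does not
need conditions (i), (ii) of the former or (iii), (iv) of the latter.
\end{rmk}

\section{Conclusions}

The coderivative condition for directional Pareto minima follows from
approximately minimizing the distance to a single convex cone. Keeping the
constraint set and the cone of directions as separate factors removes the
intersection rule and the boundedness argument that accompanies it. The
Lipschitz-like property, normal compactness and alliedness are each used once,
at the very end, and only to show that $y^*\neq0$.

\end{document}
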